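# One Ordering Explains Why Spiking Networks Track Firing-Rate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a converted spiking neural network (SNN) on a stream requires knowing where each tick moves its output. Oh and Lee (2026) showed that a network of leaky integrate-and-fire (LIF) neurons steps toward the output of a clipped-ReLU network driven by the same filtered input. Their proof checks eleven sign cases and then treats three regimes of the error. We replace both stages with one observation: *a neuron's target lies between its current rate and its next spike*. Their attraction theorem follows in a few lines, for all weights, inputs and initial potentials. The same ordering proves their conversion and tracking bounds, with radius $1/(\tau-(\tau-1)\gamma)$ in place of $1/(\tau-\tau\gamma)$, where $\tau$ is the leak constant and $\gamma<1$ is the normalized weight norm. A two-neuron example shows that, for unrestricted weights, this neuron-wise attraction cannot be strengthened to convergence near the fixed-point set.

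## 1 Introduction

Conversion theory relates the firing rates of an SNN to the activations of a continuous-valued network (ANN). Its standard results assume that the input settles (Rueckauer et al., 2017; Xiao et al., 2021). The main theorem of Oh and Lee (2026, Theorem 2.2) needs no such assumption. At every tick, each LIF neuron moves toward the value that the corresponding ANN unit would output. A gap larger than $1/\tau$ shrinks by the factor $1-1/\tau$, and a smaller gap stays within $1/\tau$.

Their proof, the only one we know, first eliminates the membrane potential. It then (i) finds the direction of the update in eleven cases, according to the positions of the drive and the rate relative to each other and to $0$ and $1$, and (ii) estimates the gap separately above, below and inside a band. Their error bounds use a further three-case lemma and two separate convergence arguments.

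We clip the firing inequality before using it. Clipping is monotone, so the target falls between the rate and the spike. The update is a step from the rate toward the spike, so this one fact gives both its direction and bounds on its length. Saturated and unsaturated neurons need no separate treatment, and a single inequality covers all three regimes.

Our proof starts from the neuron equations. Its only external ingredient is Brouwer's theorem, which shows that the fixed-point set is nonempty, as in the original statement.

## 2 Dynamics of LIF Networks

Fix a leak constant $\tau>1$ and a threshold $\theta>0$, and put

$$\eta=\frac1\tau,\qquad \alpha=1-\eta,\qquad \kappa=(\tau-1)\theta .$$

The weights $F\in\mathbb R^{d\times n}$ and $W\in\mathbb R^{d\times d}$, the inputs $x(t)\in\mathbb R^n$, the resting potential $u_{\rm rest}$ and the initial potential $u(0)$ are arbitrary. The membrane resistance is absorbed into $F$ and $W$. With $s(0)=0$ and $u_{\rm pre}(0)=u(0)$, the network evolves for $t\ge1$ by

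$$u_{\rm pre}(t)=\alpha\,u(t-1)+\eta\big(u_{\rm rest}\mathbf 1+Fx(t)+Ws(t-1)\big), \tag{1}$$

$$s(t)=\mathbb H\big(u_{\rm pre}(t)-\theta\mathbf 1\big), \tag{2}$$

$$u(t)=u_{\rm pre}(t)-\theta\,s(t). \tag{3}$$

The step function $\mathbb H$ acts coordinate-wise, with $\mathbb H(0)=1$. The output and the filtered input are exponential moving averages started at $y(0)=0$ and $\tilde x(0)=0$:

$$y(t)=\alpha\,y(t-1)+\eta\,s(t),\qquad \tilde x(t)=\alpha\,\tilde x(t-1)+\eta\,x(t). \tag{4}$$

In particular, $y(t)\in[0,1]^d$ for all $t$.

Let $b(t)=(1-\alpha^t)u_{\rm rest}\mathbf 1+\alpha^tu(0)$ and $\mathrm{ReLU1}(v)=\min\{\max\{v,0\},1\}$. The *drive* and the *firing-rate network* at tick $t$ are

$$D_t(y)=\frac{F\tilde x(t)+Wy+b(t)-\theta\mathbf 1}{\kappa},\qquad \Phi_t(y)=\mathrm{ReLU1}\big(D_t(y)\big).$$

The instantaneous fixed-point set of Oh and Lee is

$$\mathcal E(t)=\{y\in[0,1]^d : y=\Phi_{t+1}(y)\}.$$

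### 2.1 Theoretical Analysis

We number the four statements below as their counterparts are numbered in Oh and Lee (2026). Appendix B contains the complete proofs. The first statement says that a neuron fires exactly when its drive is at least its rate.

**Lemma 2.1 (Firing rule).** *For every $t\ge1$,*

$$s(t)=\mathbb H\big(D_t(y(t-1))-y(t-1)\big).$$

*Proof sketch.* The membrane and the decoder apply the same linear filter. Hence $u_{\rm pre}(t)-\theta\mathbf 1$ equals $\kappa$ times the argument of $\mathbb H$ above (Appendix B.1). ∎

Oh and Lee state their theorem by saying that $y(t)$ is attracted toward $\mathcal E(t)$ with step size $1/\tau$. Their proof specifies what this means: the direction of each step, contraction outside a band, trapping inside it, and the identification of $\mathcal E(t)$ as the zero-gap set. We state all of these conclusions explicitly.

**Theorem 2.2 (Attraction).** *Fix any $t\ge0$ and any neuron. Let $y$, $y^+$ and $g$ be that neuron's coordinates of $y(t)$, $y(t+1)$ and the target $\Phi_{t+1}(y(t))$. Let $a=|y-g|$ be its gap.*

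*(a) The step $y^+-y$ points toward $g$ whenever $a>0$, and its length lies in $[\eta a,\eta]$.*

*(b) After the step,*

$$|y^+-g|\le\max\{\alpha a,\ \eta-a\}. \tag{5}$$

*In particular, $|y^+-g|\le\alpha a$ if $a\ge\eta$, and $|y^+-g|\le\eta$ if $a\le\eta$.*

*(c) The gaps of all neurons vanish exactly when $y(t)\in\mathcal E(t)$, and $\mathcal E(t)$ is nonempty.*

*Proof sketch.* Let $s$ be the neuron's next spike. Clipping the comparison in Lemma 2.1 gives

$$\boxed{\;y\le g\le s=1\qquad\text{or}\qquad y\ge g\ge s=0.\;} \tag{6}$$

The step is $\eta(s-y)$, so it heads toward $g$ and has length $\ell\in[\eta a,\eta]$. The new gap is $|a-\ell|$ (Appendix B.2). ∎

For contractive weights, (6) also controls the distance to the fixed point. Let $\gamma=\|W\|_\infty/\kappa$, where $\|W\|_\infty$ is the largest absolute row sum. If $\gamma<1$, then each $\Phi_t$ is a contraction in $\|\cdot\|_\infty$ and has a unique fixed point $y_t^*$.

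**Corollary 2.3 (Settling input).** *Let $\gamma<1$ and $\tilde x(t)\to\mathbf x$. Then $y_t^*$ converges to the unique fixed point $y^*$ of*

$$\Phi(y)=\mathrm{ReLU1}\big((F\mathbf x+Wy+(u_{\rm rest}-\theta)\mathbf 1)/\kappa\big).$$

*For every $\epsilon>0$ there is a tick $t_0$ such that, for all $k\ge0$,*

$$\|y(t_0+k)-y^*\|_\infty\le\frac{\eta}{1-\alpha\gamma}+\epsilon+\alpha^k .$$

*Hence $\limsup_t\|y(t)-y^*\|_\infty\le\eta/(1-\alpha\gamma)$.*

**Corollary 2.4 (Moving input).** *Let $\gamma<1$, and suppose that $\|y_t^*-y_{t-1}^*\|_\infty\le\delta$ for all $t>t_0$. Then, for any history up to $t_0$ and all $k\ge0$,*

$$\|y(t_0+k)-y^*_{t_0+k}\|_\infty\le R(\delta)+\alpha^k,\qquad R(\delta)=\max\Big\{\frac{\eta+\alpha\gamma\delta}{1-\alpha\gamma},\ (\tau-1)\delta\Big\}.$$

Both corollaries come from one induction (Appendix B.3). They imply the bounds proved by Oh and Lee, which have $\gamma$ in place of $\alpha\gamma$ and the rate $\max\{\alpha,\gamma\}$ in place of $\alpha$. For example, at $\tau=8$ and $\gamma=0.9$, the limiting radius falls from $1.25$, which exceeds the side of the cube, to $10/17$.

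## 3 Attraction Does Not Always Bring the Output Near the Fixed Point

In Theorem 2.2, as in the original proof, the gaps before and after a step are measured against the same target. In a recurrent network, the step also moves the target. One might still read "attracted toward $\mathcal E(t)$" as a claim that, once the input is constant, the output approaches an $\mathcal O(1/\tau)$-neighborhood of $\mathcal E(t)$. For unrestricted weights that claim is false.

**Proposition 3.1.** *For every $\tau>1$ and $\theta>0$, there is a two-neuron network, with $W/\kappa$ independent of $\tau$ and with $\tilde x(t)$ constant for $t\ge1$, such that for all $t\ge0$*

$$\mathcal E(t)=\{\tfrac12\mathbf 1\}\qquad\text{and}\qquad\|y(t)-\tfrac12\mathbf 1\|_\infty\ge\tfrac14 .$$

The proof is in Appendix B.4. Some restriction on $W$ is therefore necessary in Corollaries 2.3 and 2.4. The example has $\gamma=4$, so it is consistent with them.

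## 4 Related Works

**ANN-to-SNN Conversion.** The closest work is Oh and Lee (2026). The firing identity, the attraction theorem, the use of Brouwer's theorem and the form of both corollaries are theirs. Our induction adapts their invariant-ball argument, and Remark B.2 uses their rescaled norm. Our contribution is to derive the one-step estimates from (6), which removes the case analyses and improves the constants, and to give Proposition 3.1. Earlier, Oh and Lee (2024) wrote a single LIF neuron as a subgradient method with a constant step size. Xiao et al. (2021) obtained approximate equilibria of recurrent LIF networks for settling inputs, assuming a spectral-norm condition and a bound on part of the membrane potential.

**Delta Modulation.** A step of bounded length toward a signal can overshoot it only by a bounded amount. This reasoning is classical for delta modulators (de Jager, 1952; Steele, 1975), and (5) is an estimate of that type. Yoon (2017) connected LIF neurons with sigma-delta modulation, and Moser and Lunglmayr (2023) analyzed them as quantizers. The ordering (6) makes the classical reasoning apply directly to a drive that is unbounded and depends on the state.

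**Best-Response Dynamics.** The update in Lemma 2.1 and (4) has the form of best-response learning, which can cycle away from a unique equilibrium (Shapley, 1964). Our proof of Proposition 3.1 borrows from that literature the idea of following the maximal payoff along a trajectory (Gaunersdorfer and Hofbauer, 1995).

## 5 Conclusion

An LIF neuron's rate moves toward its next spike, and its target lies on the way. This proves the attraction theorem for arbitrary networks. For contractive networks, it also gives the conversion and tracking bounds with improved constants.

# Technical Appendices

## A Discussions and Limitations

**Time indices.** Oh and Lee (2026) use two indexings in two places, and in both we follow their proofs. First, their equation (4) delays the spike by one tick, whereas their Lemma 2.1 and its proof use our (4). Second, their Corollary 2.4 writes $\mathcal E(t)=\{y_t^*\}$, whereas its proof takes $y_t^*$ to be the fixed point of $\Phi_t$, so that $\mathcal E(t)=\{y_{t+1}^*\}$. Measuring $y(t)$ against $y_{t+1}^*$ adds at most $\delta$ to the bound.

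**Scope.** We treat the LIF results only. We do not revisit the results on non-leaky neurons or the experiments.

## B Mathematical Proofs

Sections B.1 and B.2 together form the complete proof of the main theorem.

### B.1 Proof of Lemma 2.1

Since $\alpha\theta=\eta\kappa$, substituting (3) into (1) shows that $u_{\rm pre}$ solves

$$q(t)=\alpha\,q(t-1)+\eta\big(u_{\rm rest}\mathbf 1+Fx(t)+(W-\kappa\mathbf I)s(t-1)\big),\qquad q(0)=u(0).$$

Set $y(-1)=0$. By (4) and $b(t)=\alpha b(t-1)+\eta u_{\rm rest}\mathbf 1$, the sequence

$$b(t)+F\tilde x(t)+(W-\kappa\mathbf I)y(t-1)$$

solves the same recursion with the same initial value. The two sequences therefore agree, so

$$u_{\rm pre}(t)-\theta\mathbf 1=\kappa\big(D_t(y(t-1))-y(t-1)\big).$$

As $\kappa>0$, the lemma follows from (2). ∎

### B.2 Proof of Theorem 2.2

Let $s$ and $D$ be the neuron's coordinates of $s(t+1)$ and $D_{t+1}(y(t))$. By Lemma 2.1, $y\le D$ if $s=1$, and $y>D$ if $s=0$. The map $\mathrm{ReLU1}$ is nondecreasing, fixes $y\in[0,1]$, and sends $D$ to $g\in[0,1]$. Applying it gives (6):

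$$y\le g\le s=1\qquad\text{or}\qquad y\ge g\ge s=0 .$$

Thus $g$ lies between $y$ and $s$. The step $y^+-y=\eta(s-y)$ therefore points toward $g$ when $a>0$. Since $a\le|s-y|\le1$, its length $\ell$ satisfies $\eta a\le\ell\le\eta$. This is (a). Part (b) follows from

$$|y^+-g|=\max\{a-\ell,\ \ell-a\}\le\max\{\alpha a,\ \eta-a\}.$$

The first claim of (c) is the definition of $\mathcal E(t)$. For the second, apply Brouwer's theorem to $\Phi_{t+1}$: every continuous map from $[0,1]^d$ to itself has a fixed point. ∎

**Remark B.1 (Rates outside the cube).** The original case list includes values $y\notin[0,1]$, which (4) never produces. The observation covers these too. For any real $y$, monotonicity gives $\min\{y,1\}\le g\le1$ if $s=1$, and $0\le g\le\max\{y,0\}$ if $s=0$. So $g$ still lies between $y$ and $s$. The step still heads toward $g$, has length at least $\eta a$, and overshoots by at most $\eta|s-g|\le\eta$.

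### B.3 Proofs of Corollaries 2.3 and 2.4

Write $\|\cdot\|=\|\cdot\|_\infty$. Since $\mathrm{ReLU1}$ is $1$-Lipschitz, $\Phi$ and every $\Phi_t$ are $\gamma$-Lipschitz. Each has a fixed point by Brouwer's theorem, and only one because $\gamma<1$.

**One step.** In the notation of B.2, every $z\in[0,1]$ satisfies $y^+-z=\alpha(y-z)+\eta(s-z)$. By (6),

$$\begin{aligned}
\alpha(y-z)&\le y^+-z\le\alpha(g-z)+\eta &&\text{if } s=1,\\
\alpha(g-z)-\eta&\le y^+-z\le\alpha(y-z) &&\text{if } s=0.
\end{aligned}$$

Hence

$$|y^+-z|\le\max\{\alpha|y-z|,\ \alpha|g-z|+\eta\}. \tag{7}$$

**Moving input.** Let $e_t=\|y(t)-y_t^*\|$. For $t>t_0$,

$$\|y(t-1)-y_t^*\|\le e_{t-1}+\delta,\qquad \|\Phi_t(y(t-1))-y_t^*\|\le\gamma(e_{t-1}+\delta).$$

Apply (7) to the step from $t-1$ to $t$, taking for $z$ each neuron's coordinate of $y_t^*$. This gives

$$e_t\le f(e_{t-1}),\qquad f(e)=\max\{\alpha(e+\delta),\ \alpha\gamma(e+\delta)+\eta\}.$$

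The function $f$ is nondecreasing and $\alpha$-Lipschitz. The number $R=R(\delta)$ is the larger of the fixed points of its two affine pieces, so $f(R)\le R$. Therefore $e_{t-1}\le R+\alpha^k$ implies $e_t\le R+\alpha^{k+1}$. Since $e_{t_0}\le1$, induction proves Corollary 2.4.

**Settling input.** We have

$$\|y_t^*-y^*\|\le\gamma\|y_t^*-y^*\|+\|\Phi_t(y^*)-\Phi(y^*)\|.$$

The last term tends to $0$, because $\tilde x(t)\to\mathbf x$ and $b(t)\to u_{\rm rest}\mathbf 1$. So $y_t^*\to y^*$.

Choose $\delta>0$ with $R(\delta)+\delta\le R(0)+\epsilon$, and then choose $t_0$ with $\|y_t^*-y^*\|\le\delta/2$ for all $t\ge t_0$. Corollary 2.4 applies and gives $\|y(t_0+k)-y^*\|\le R(0)+\epsilon+\alpha^k$. Since $R(0)=\eta/(1-\alpha\gamma)$, this is Corollary 2.3. ∎

**Remark B.2 (Feedforward networks).** The same proof works in any norm $\|v\|=\max_i|v_i|/w_i$ with all $w_i\ge1$, where $\gamma$ is now the induced norm of $W/\kappa$. One divides (7) by $w_i$ and uses $\eta/w_i\le\eta$. If $W$ is strictly lower triangular, the recursive choice $w_i=\max\{1,\frac2\kappa\sum_{j<i}|W_{ij}|w_j\}$ gives $\gamma\le\frac12$. Both corollaries therefore hold, in this norm, for every feedforward network.

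### B.4 Proof of Proposition 3.1

Let

$$M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$

For every $v\in\mathbb R^2$,

$$v^\top Mv=\|v\|_2^2,\qquad \|Mv\|_2=\sqrt5\,\|v\|_2,\qquad \|Mv\|_1=\max\{|3v_1-v_2|,\,|v_1+3v_2|\}\le4\|v\|_\infty .$$

Take $F=\mathbf I$, $W=\kappa(\mathbf I+M)$, $u_{\rm rest}=0$ and $u(0)=0$. With $c=\theta\mathbf 1-\frac\kappa2M\mathbf 1$, use the inputs $x(1)=\tau c$ and $x(t)=c$ for $t\ge2$. For all $t\ge1$ we then have $\tilde x(t)=c$ and

$$D_t(y)=y+\tfrac12Mp,\qquad\text{where } p=2y-\mathbf 1\in[-1,1]^2 .$$

**The fixed point.** The point $y=\frac12\mathbf 1$ is fixed. At any fixed point, $(Mp)_i>0$ forces $p_i=1$, and $(Mp)_i<0$ forces $p_i=-1$. Hence

$$\sqrt5\,\|p\|_2\le\|Mp\|_1=p^\top Mp=\|p\|_2^2\le\sqrt2\,\|p\|_2,$$

so $p=0$. Thus $\mathcal E(t)=\{\frac12\mathbf 1\}$.

**The trajectory.** Put $p(t)=2y(t)-\mathbf 1$ and $\sigma=2s(t+1)-\mathbf 1\in\{-1,1\}^2$. Lemma 2.1 gives $\sigma^\top Mp(t)=\|Mp(t)\|_1$, and (4) gives $p(t+1)=\alpha p(t)+\eta\sigma$. Therefore

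$$\|Mp(t+1)\|_1\ge\sigma^\top Mp(t+1)=\alpha\|Mp(t)\|_1+2\eta .$$

Since $\|Mp(0)\|_1=4$, induction gives $\|Mp(t)\|_1\ge2$ for all $t$. Hence $\|p(t)\|_\infty\ge\frac12$, that is, $\|y(t)-\frac12\mathbf 1\|_\infty\ge\frac14$. ∎
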